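# The Price of Test Label Shift in Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) often serves a known test label distribution that no client holds. Existing methods select clients to reduce a divergence from this target, or correct the mismatch by importance weighting, but it has not been known which divergence determines the cost of training. We answer this question for smooth non-convex losses with bounded within-class gradient noise. For every federation and every convex constraint on selection rates, we determine the minimax number of rounds at small target accuracy, up to universal constants. It is the usual $L\Delta\sigma^2/(MI\epsilon^4)$ times the minimum of an explicit convex divergence $\Pi$ over the attainable time-averaged label distributions. This divergence is neither Kullback–Leibler (KL) nor $\chi^2$. It is the exponential of the Rényi divergence of order $3/2$, corrected by at most the square root of a logarithm, and the correction is necessary. The lower bound covers all randomized first-order algorithms, with adaptive selection, reweighting and local steps. A group-wise momentum method attains it. With $K$ equally likely test classes, KL-minimizing selection and the importance-weighting guarantee can each lose a factor of order $K$.

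## 1 Introduction

In federated learning (McMahan et al., 2017), a server trains a model by contacting a few data-holding clients in each round. The model is often deployed where the label distribution $q$ is known and differs from those of the clients. The server can respond by choosing which clients participate and by reweighting their losses.

FedMLS (Anonymous, 2026), the starting point of this paper, selects clients to minimize $\mathrm{KL}(q\|\bar p)$, where $\bar p$ is the time-averaged label distribution of the participants. Its authors ask how label shift, selection and reweighting interact. Their general convergence bound retains a non-vanishing term that selection does not affect. Their bound under full reweighting requires every client to hold every class, and it absorbs the variance caused by the weights into an assumed constant. Neither bound identifies the best $\bar p$.

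Standard theory suggests another divergence. Importance weighting multiplies the within-class noise variance by $1+\chi^2(q\|\bar p)$, and this factor enters the SGD guarantee of Ghadimi and Lan (2013). The lower bound of Arjevani et al. (2023) does not involve the shift, so it leaves room for any factor between $1$ and $1+\chi^2$.

We show that the correct factor is

$$\Pi(\bar p)=\left(\int_0^\infty\Big[\sum_{k=1}^K(q_k-\lambda\bar p_k)_+\Big]^{4/3}\lambda^{-1/3}\,d\lambda\right)^{3/2}.\tag{1}$$

It can be far smaller than $1+\chi^2$ for a simple reason. A class of small test mass makes a slowly changing contribution to the test gradient. Its examples can therefore be averaged over a long stretch of the optimization path.

Our contributions are the following.

1. **Optimal Round Complexity:** We characterize the best possible joint use of selection and reweighting. The upper and lower bounds match up to universal constants, with no logarithmic gap (Theorem 1).
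2. **The FedGTM Algorithm:** We select clients by minimizing $\Pi$ and give each group of classes its own averaging time. An extrapolation step makes the biases of different groups nearly orthogonal (Theorem 2).
3. **A Multiscale Lower Bound:** We construct one loss that forces every algorithm to pay for all these time scales together (Theorem 3). It follows that no optimizer can repair a KL-minimizing selection (Corollary 1).

## 2 Related Work

Two lines of work are relevant: (i) training under label shift and (ii) the complexity of non-convex stochastic optimization.

Label-aware selection aims at a uniform distribution (Zhang et al., 2023) or a prescribed one (Jeong and Lee, 2024; Anonymous, 2026). FedIR (Hsu et al., 2020) reweights local losses, and Wu et al. (2025) analyze the convergence of importance-weighted distributed training. Listo Zec et al. (2024) choose aggregation weights that trade label mismatch against effective sample size. Outside optimization, the order-2 Rényi divergence governs learning bounds for importance weighting (Cortes et al., 2010), and KL governs the sample-size threshold of importance sampling (Chatterjee and Diaconis, 2018). We know of no earlier matching bounds for non-convex training as a function of the label shift, even with one client.

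Carmon et al. (2020) and Arjevani et al. (2023) proved the basic lower bounds for finding stationary points. We use their chain principle and soft projection. The closest construction is that of Peng et al. (2026) for finite sums. They hide one direction per block behind a smooth threshold, and balance the cost of a stage against the number of stages. Our blocks are of the same kind; the new step is to synchronize many scales through a common clock. Jiang et al. (2025) study the oracle cost of client selection when the objective is the average client loss.

Our algorithm combines normalized momentum (Cutkosky and Mehta, 2020) with the "twicing" of Tukey (1977), and its analysis is a Littlewood–Paley-type argument. Dorn et al. (2026) use client-specific averaging windows for a different problem, in which client data drift over time. Their bounds also depend on how the difficulty is spread over scales.

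## 3 Federated Learning System

There are $K$ classes and $N$ clients. Client $n$ has label distribution $p_n$ and differentiable class losses $f_{n,k}$. The test distribution $q$ satisfies $q_{\min}=\min_kq_k>0$. The objective is

$$f(w)=\sum_{k=1}^Kq_kf_k(w),$$

where $f_k$ is the test loss of class $k$.

In each of $T$ rounds, the server selects $M$ distinct clients, and each answers $I$ queries. A query to client $n$ is a point $w$. The client draws a label $k\sim p_n$, independently of the past. It returns $k$ and a stochastic gradient of $f_{n,k}$ at $w$, computed from a fresh example. Thus $I$ counts the examples that a client processes in one round.

An algorithm knows $q$, all $p_n$, and the parameters in Section 5. Its selections, query points and output may be arbitrary randomized functions of all earlier answers, including those in the current round. This covers local SGD, loss reweighting, momentum and stored control variates.

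Let $\bar S_n(T)$ be the fraction of rounds in which client $n$ is selected. We fix a nonempty compact convex set

$$\mathcal S\subseteq\Big\{\pi\in[0,1]^N:\sum_n\pi_n=M\Big\}$$

and require $\mathbb E[\bar S(T)]\in\mathcal S$. Examples include unrestricted selection, the minimum selection rates of FedMLS, and a single prescribed vector of rates. The attainable time-averaged label distributions form the set

$$\mathcal P=\Big\{\frac1M\sum_n\pi_np_n:\pi\in\mathcal S\Big\}.$$

We assume that some member of $\mathcal P$ is positive on every class.

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. The relation $\asymp$ means equality up to such constants.

## 4 FedGTM Client Selection Strategy

### 4.1 Label distribution shift

For a positive distribution $\bar p$, let $W_k=q_k/\bar p_k$ and

$$E(\lambda)=\sum_k(q_k-\lambda\bar p_k)_+.$$

This is the test mass lost by clipping the importance weights at $\lambda$, also called the hockey-stick divergence (Sason and Verdú, 2016). Definition (1) combines these losses over all clipping levels. We compare it with the Rényi divergence of order $3/2$, given by

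$$e^{D_{3/2}(q\|\bar p)}=\Big(\sum_kq_k\sqrt{W_k}\Big)^2.$$

**Proposition 1.** *The function $\Pi$ is convex and attains its minimum $\Pi_*$ over $\mathcal P$ at a positive distribution. For every positive distribution $\bar p$,*

$$\frac{c\,e^{D_{3/2}(q\|\bar p)}}{\sqrt{\log(e/q_{\min})}}\le\Pi(\bar p)\le C\,e^{D_{3/2}(q\|\bar p)},\tag{2}$$

$$\Pi(\bar p)\ge c\sup_{\lambda>0}\lambda\Big(\sum_{k:W_k\ge\lambda}q_k\Big)^2\ge c\max_k\frac{q_k^3}{\bar p_k}.\tag{3}$$

The proof is in Appendix A. In particular, finding the selection rates that minimize $\Pi$ is a convex program.

### 4.2 Client selection and training algorithm

Given $\bar p$, group the classes by importance weight. For $j\in\mathbb Z$, define

$$B_j=\{k:2^j\le W_k<2^{j+1}\},\qquad\delta_j=\sum_{k\in B_j}q_k,\qquad Q_j=\sum_{i\ge j}\delta_i,$$

$$Y=\sum_{j\in\mathbb Z}(2^{j/2}\delta_j)^{4/3},\qquad\bar Y=\sum_{j\in\mathbb Z}(2^{j/2}Q_j)^{4/3}.$$

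Each nonempty group receives the averaging time

$$\tau_j=(2^j/Q_j)^{1/3}\,\bar Y^{-1/2}.\tag{4}$$

**Algorithm 1** FedGTM: Group-wise Twiced Momentum

**Input:** rates $\pi\in\mathcal S$ with positive mixture $\bar p$, step length $\eta$, and integers $P,m$. Set $w_0=0$.

For $t=0,\dots,P-1$:

1. Run $m$ rounds, or $\lceil1/q_{\min}\rceil m$ rounds if $t=0$. In each round, independently draw $M$ clients with inclusion probabilities $\pi$, and make all queries at $w_t$.
2. Let $\bar g_k(t)$ be the average of the class-$k$ gradients received in this step, or zero if there are none. Set $y_j(t)=\sum_{k\in B_j}q_k\bar g_k(t)$.
3. If $t=0$, set $\mu_j(0)=\nu_j(0)=y_j(0)$. Otherwise set
$$\mu_j(t)=\frac{\tau_j\mu_j(t-1)+y_j(t)}{1+\tau_j},\qquad\nu_j(t)=\frac{\tau_j\nu_j(t-1)+\mu_j(t)}{1+\tau_j}.$$
4. Set $\hat g_t=\sum_j(2\mu_j(t)-\nu_j(t))$ and $w_{t+1}=w_t-\eta\hat g_t/\|\hat g_t\|$. If $\hat g_t=0$, do not move.

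**Output:** a uniformly random point among $w_0,\dots,w_{P-1}$.

The draw in step 1 is possible because $\pi$ is a convex combination of indicator vectors of $M$-element sets.

## 5 Analytical Performance

We use four assumptions.

**Assumption 1 (Smoothness and initial gap).** All $f_k$ and $f_{n,k}$ have $L$-Lipschitz gradients, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Bounded within-class variance).** Given the past and the label $k$, the answer $g$ of client $n$ at $w$ satisfies $\mathbb Eg=\nabla f_{n,k}(w)$ and $\mathbb E\|g-\nabla f_{n,k}(w)\|^2\le\sigma^2$.

**Assumption 3 (Bounded gradient dissimilarity).** For given $\beta\ge1$ and $\gamma>0$, and all $w$, we have $\sum_kq_k\|\nabla f_k(w)\|^2\le\beta^2\|\nabla f(w)\|^2+\gamma^2$.

**Assumption 4 (Class-wise gradient similarity).** For all $n,k,w$, we have $\|\nabla f_{n,k}(w)-\nabla f_k(w)\|\le\varphi$.

These follow the assumptions used for FedMLS, with smoothness required of each test class. The main difference is that $\sigma^2$ bounds the noise before reweighting, so the cost of the weights is counted. Pure label shift is the case $\varphi=0$.

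Call an algorithm *$\epsilon$-accurate* if, on every finite-dimensional instance satisfying Assumptions 1–4, it obeys the selection constraint and returns $\hat w$ with $\Pr(\|\nabla f(\hat w)\|\le\epsilon)\ge2/3$. Let $T^*(\epsilon)$ be the least number of rounds of such an algorithm.

**Theorem 1 (The price of label shift).** *There is a universal $c_0\in(0,1]$ with the following property. Suppose that $\varphi\le\epsilon/120$ and*

$$\epsilon^2\le c_0q_{\min}\min\{L\Delta,\gamma^2\},\qquad\epsilon^2\log\frac{eL\Delta}{\epsilon^2}\le\frac{q_{\min}^3\sigma^2}{MI}.\tag{5}$$

*Then, for all client label distributions and every constraint set $\mathcal S$ as above,*

$$T^*(\epsilon)\asymp\frac{L\Delta\sigma^2}{MI\epsilon^4}\,\min_{\bar p\in\mathcal P}\Pi(\bar p).$$

Under pure label shift with $\sigma>0$, the hypotheses hold for all small $\epsilon$. The threshold does not depend on $N$, the $p_n$ or $\mathcal S$.

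Some restriction on $\varphi$ is necessary. If every client loss is $Lw^2/2$ on $\mathbb R$, the test losses $Lw^2/2\pm aw$ cannot be told apart. For $\epsilon<a\le\min\{\varphi,\sqrt{2L\Delta}\}$, both are admissible and they share no $\epsilon$-stationary point.

Theorem 1 follows from the next two results, proved in Appendices B and C.

**Theorem 2 (Upper bound).** *Suppose that Assumptions 1, 2 and 4 hold, $\epsilon^2\le q_{\min}L\Delta$ and $\varphi\le\epsilon/120$. For suitable $\eta,P,m$, Algorithm 1 obeys the selection constraint and returns an $\epsilon$-stationary point with probability at least $2/3$, using*

$$T\le C\,\frac{L\Delta}{\epsilon^2}\left(\frac{\sigma^2\,\Pi(\bar p)}{MI\epsilon^2}+\frac{\log(eL\Delta/\epsilon^2)}{\min_k\bar p_k}\right)$$

*rounds.*

**Theorem 3 (Lower bound).** *If $\sigma>0$ and $\epsilon^2\le c_0q_{\min}\min\{L\Delta,\gamma^2\}$, every $\epsilon$-accurate algorithm uses*

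$$T\ge c\,\frac{L\Delta\sigma^2}{MI\epsilon^4}\,\Pi_*$$

*rounds. This holds already for $\varphi=0$ and $\beta=1$.*

*Proof of Theorem 1.* Theorem 3 gives the lower bound. Apply Theorem 2 at a minimizer of $\Pi$. By (3), $1/\min_k\bar p_k\le C\Pi_*/q_{\min}^3$. The second condition in (5) then bounds the second term in Theorem 2 by a constant times the first. ∎

The theorem confirms one premise of FedMLS: at leading order, selection matters only through its time-averaged label distribution. Independent draws with the right rates are optimal up to constants, even among rules that observe all gradients. The objective that determines those rates, however, should be $\Pi$.

## 6 Examples

### 6.1 KL and $\chi^2$ select the wrong clients

**Corollary 1.** *For every $K\ge4$, there is a two-client federation with uniform $q$ such that, under pure label shift and for all small $\epsilon$:*

1. *$T^*(\epsilon)\asymp L\Delta\sigma^2/(I\epsilon^4)$, as if there were no shift.*
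2. *Every $\epsilon$-accurate algorithm with KL-minimizing selection rates needs at least $cK\,T^*(\epsilon)$ rounds.*
3. *Every $\epsilon$-accurate algorithm with $\chi^2$-minimizing selection rates needs at least $c\sqrt K\,T^*(\epsilon)$ rounds.*
4. *The importance-weighting factor $1+\chi^2(q\|\bar p)$ is at least $K$ for all selection rates.*

*Proof.* Take $M=1$, unrestricted selection, and

$$p_1=\Big(0,\tfrac1{K-1},\dots,\tfrac1{K-1}\Big),\qquad p_2=(K^{-3},1-K^{-3},0,\dots,0).$$

Let $x$ be the rate of client 2. Then $W_1=K^2/x$, and $W_k\le1/(1-x)$ for $k\ge2$. By (3), $\Pi\ge c/x$. At $x=1/2$, we have $\sum_kq_k\sqrt{W_k}\le2\sqrt2$. Hence $\Pi_*\asymp1$, which gives part 1.

The KL minimizer satisfies

$$\frac{K-2}{1-x}=\frac1x+\frac{\bar p_2'(x)}{\bar p_2(x)}\le\frac2x.$$

Thus $x\le2/K$ and $\Pi\ge cK$. Theorem 3 with $\mathcal S$ a singleton gives part 2.

Next, $1+\chi^2=\sum_kq_kW_k\ge K/x\ge K+K(1-x)$, which gives part 4. At $x=1-K^{-1/2}$, this quantity is at most $K+3\sqrt K$. Its minimizer therefore has $1-x\le3/\sqrt K$, so $W_k\ge\sqrt K/4$ for all $k\ge3$. Now (3) and Theorem 3 give part 3. ∎

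### 6.2 No Rényi divergence is exact

Take one client, with $q_k\propto2^{-k}$ and $\bar p_k\propto8^{-k}$. Then $W_k\asymp4^k$, each class forms its own group, and $Y\asymp K$. Lemma 1 below gives $\Pi\asymp K^{3/2}$.

| Quantity | $e^{\mathrm{KL}}$ | $\Pi$ | $e^{D_{3/2}}$ | $1+\chi^2$ |
|---|---|---|---|---|
| Order | $1$ | $K^{3/2}$ | $K^2$ | $2^K$ |

Every Rényi divergence of fixed order below $3/2$ stays bounded here. Every order of at least $3/2$ gives a factor of at least $cK^2$. So none can replace $\Pi$ in Theorem 1, and the logarithm in (2) is sharp.

## 7 Conclusion

We determined the cost of test label shift in smooth non-convex federated training up to universal constants. One convex divergence identifies the best selection rates, and group-wise momentum attains the resulting complexity. Taking $N=M=1$ gives the same characterization for centralized training.

The result is a worst-case statement in unrestricted dimension, for the accuracy range (5). It counts rounds and uses a fresh example for each query. It does not address message size, the privacy of label statistics, or oracles that evaluate one example at several points.

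## A Preliminary Lemmas

Write $\Psi=\Pi^{2/3}$ for the integral in (1).

**Lemma 1.** *For every positive $\bar p$, we have $\Psi\asymp\bar Y\asymp Y$.*

*Proof.* For $\lambda\in[2^j,2^{j+1}]$, we have $Q_{j+2}/2\le E(\lambda)\le Q_j$. Integrating and summing over $j$ gives $\Psi\asymp\bar Y$.

Clearly $Y\le\bar Y$. Put $a_j=2^{j/2}\delta_j$. Then $2^{j/2}Q_j=\sum_{i\ge0}2^{-i/2}a_{j+i}$, so Minkowski's inequality in $\ell^{4/3}$ gives $\bar Y\le CY$. ∎

*Proof of Proposition 1.* Each $E(\lambda)$ is nonnegative and convex in $\bar p$. Hence $\Psi$ and $\Pi$ are convex. They are lower semicontinuous by Fatou's lemma, and finite exactly when $\bar p$ is positive. This proves the first claim.

Lemma 1 gives $\Pi^{1/2}\asymp\|a\|_{4/3}$, while $\sum_kq_k\sqrt{W_k}\asymp\|a\|_1$. The upper bound in (2) follows.

For the lower bound, let $J$ be the largest index with $\delta_J>0$. The indices $j\le J-2\log_2(1/q_{\min})$ contribute at most $2^{J/2}q_{\min}\le a_J$ to $\|a\|_1$. At most $1+2\log_2(1/q_{\min})$ other entries are nonzero. Hölder's inequality gives

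$$\|a\|_1\le C\log^{1/4}(e/q_{\min})\,\|a\|_{4/3}.$$

Finally, if $2^j\le\lambda<2^{j+1}$, then $\bar Y^{3/2}\ge2^jQ_j^2\ge\frac\lambda2\big(\sum_{W_k\ge\lambda}q_k\big)^2$. This proves the first inequality in (3). Taking $\lambda=W_k$ proves the second. ∎

The next lemma gives one certificate that applies to every permitted selection.

**Lemma 2.** *Form the groups $B_j$ at a minimizer $p^*$ of $\Pi$ over $\mathcal P$. For nonempty groups, put $s_j=(2^{j/2}\delta_j)^{2/3}Y^{-1/2}$. Then $\sum_js_j^2=1$ and*

$$\sum_j\frac{s_j^5}{\delta_j^3}\,\bar p(B_j)\le\frac C{\Pi_*}\qquad\text{for every }\bar p\in\mathcal P.$$

*Proof.* The first identity is the definition of $Y$. Evaluate $E$, $W$ and $\Psi$ at $p^*$, and let

$$A_k=\int_0^{W_k}E(\lambda)^{1/3}\lambda^{2/3}\,d\lambda.$$

By dominated convergence, the derivative of $\Psi$ at $p^*$ in the direction $\bar p-p^*$ is $-\frac43\sum_k(\bar p_k-p_k^*)A_k$. It is nonnegative by optimality.

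Almost everywhere, $-E'(\lambda)=\sum_{W_k>\lambda}p_k^*$. Integration by parts therefore gives

$$\sum_k\bar p_kA_k\le\sum_kp_k^*A_k=-\int_0^\infty E^{1/3}E'\,\lambda^{2/3}\,d\lambda=\frac\Psi2.$$

For $\lambda\le2^{j-1}$, we have $E(\lambda)\ge\delta_j/2$. Hence, for $k\in B_j$,

$$A_k\ge\frac3{20}\,\delta_j^{1/3}2^{5j/3}=\frac3{20}\,Y^{5/2}\,\frac{s_j^5}{\delta_j^3}.$$

The sum in the lemma is thus at most $\frac{10}3\Psi Y^{-5/2}$, which is at most $C/\Pi_*$ by Lemma 1. ∎

The lower bound uses the soft projection $\rho(y)=y/\sqrt{1+\|y\|^2}$. Its Jacobian is

$$D\rho(y)=\frac{\mathrm{Id}-\rho(y)\rho(y)^\top}{\sqrt{1+\|y\|^2}}.$$

Its first and second derivatives are bounded independently of the dimension.

**Lemma 3.** *Let $\|\theta\|=1$, $0<s\le1$ and $b\ge0$. If*

$$\|y-D\rho(sy)\theta-b\,D\rho(y)\theta\|\le\tfrac1{10},$$

*then $z=\langle\theta,\rho(y)\rangle\ge1/3$.*

*Proof.* Let $R=\sqrt{1+\|y\|^2}$ and $a=(1+s^2\|y\|^2)^{-1/2}+b/R$. Then $a\ge1/R$, and the hypothesis gives $a\ge\|y\|-1/10$. Using the first bound when $\|y\|\le1$ and the second otherwise, we obtain $a\ge R/2$.

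We have $|\langle\theta,\rho(sy)\rangle|\le|z|$. Taking the inner product with $\theta$ in the hypothesis therefore gives $Rz\ge(1-z^2)a-1/10$. Hence $z\ge(1-z^2)/2-1/10$, that is, $(1+z)^2\ge9/5$. Since $z>-1$, this implies $z\ge1/3$. ∎

## B Proof of Theorem 2

From (4), with indices ranging over nonempty groups,

$$\sum_j\tau_j^2\delta_j^2\le1,\qquad\sum_j\frac{2^j\delta_j}{\tau_j}\le\bar Y^{3/2},\qquad\frac{\tau_{j'}}{\tau_j}\ge2^{(j'-j)/3}\quad(j'>j).\tag{6}$$

In particular, $\tau_j\le1/q_{\min}$. Choose

$$\eta=\frac\epsilon{120L},\qquad P=\Big\lceil\frac{2400L\Delta}{\epsilon^2}\Big\rceil,\qquad m=\Big\lceil\frac{280^2\sigma^2\bar Y^{3/2}}{MI\epsilon^2}+\frac{8\log(10KP)}{\min_k\bar p_k}\Big\rceil.$$

Since $K\le1/q_{\min}\le P$, the algorithm uses at most $2Pm$ rounds. By Lemma 1, this is within the stated bound. Its expected selection rates are exactly $\pi$.

**Class counts.** The fraction of examples of class $k$ in a round lies in $[0,1]$ and has mean $\bar p_k$. These fractions are independent across rounds. By the Chernoff bound, every class receives at least half its expected count in every step, except with probability $KPe^{-m\min_k\bar p_k/8}\le1/10$.

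Selections and labels do not depend on the iterates, so they can be drawn in advance. We condition on any outcome with these counts. Write

$$y_j(t)=G_j(t)+b_j(t)+e_j(t),\qquad G_j(t)=\sum_{k\in B_j}q_k\nabla f_k(w_t).$$

Here $b_j(t)$ is the error from Assumption 4, so $\|b_j(t)\|\le\delta_j\varphi$. The noise terms $e_j(t)$ are deterministic linear combinations of disjoint sets of martingale differences. They are therefore mutually uncorrelated. For $t\ge1$,

$$\mathbb E\|e_j(t)\|^2\le\sum_{k\in B_j}\frac{2\sigma^2q_k^2}{mMI\bar p_k}\le\frac{4\sigma^22^j\delta_j}{mMI}.\tag{7}$$

For $t=0$, the bound gains a factor $q_{\min}$.

**The filters.** Extend all input sequences to negative times by their values at time zero. Let $\mathcal A_j$ be convolution with the probability kernel $\tau_j^i/(1+\tau_j)^{i+1}$, $i\ge0$. Then

$$\hat g=\sum_j\mathcal K_jy_j,\qquad\mathcal K_j=2\mathcal A_j-\mathcal A_j^2=1-(1-\mathcal A_j)^2.$$

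The Fourier multiplier of $\mathcal A_j$ at frequency $\xi$ is $1/(1+x_j)$, where $x_j=\tau_j(1-e^{-\mathrm i\xi})$. Since $\operatorname{Re}x_j\ge0$, we have $|1+x_j|^2\ge1+|x_j|^2$.

The kernel of $\mathcal K_j$ has $\ell^1$ norm at most $3$. Its multiplier is at most twice that of $\mathcal A_j$ in modulus, so its squared $\ell^2$ norm is at most $4/(1+2\tau_j)\le2/\tau_j$.

It follows that the terms $b_j$ contribute at most $3\varphi$ to $\hat g_t$. The initial noise $e_j(0)$ has a coefficient of absolute value at most $3$. By (6) and (7),

$$\mathbb E\Big\|\sum_j\mathcal K_je_j(t)\Big\|^2\le\sum_j\Big(\frac2{\tau_j}+9q_{\min}\Big)\frac{4\sigma^22^j\delta_j}{mMI}\le\frac{44\sigma^2\bar Y^{3/2}}{mMI}\le\Big(\frac\epsilon{40}\Big)^2.\tag{8}$$

**The bias from averaging.** This step holds for every realized path. Extend $G_j$ as a constant beyond time $P-1$, which does not affect earlier outputs. The increments $D_j(t)=G_j(t)-G_j(t-1)$ are nonzero at fewer than $P$ times and have norm at most $\delta_jL\eta$.

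The recursion defining $\mathcal A_j$ gives $(1-\mathcal A_j)G_j=\tau_j\mathcal A_jD_j$. Hence

$$(1-\mathcal K_j)G_j=\mathcal A_j(1-\mathcal A_j)(\tau_jD_j).$$

The multiplier of $\mathcal A_j(1-\mathcal A_j)$ is $x_j/(1+x_j)^2$, whose modulus is at most $\min\{|x_j|,|x_j|^{-1}\}$. The geometric separation in (6) implies, at every frequency,

$$\sum_j\Big|\frac{x_j}{(1+x_j)^2}\Big|^2\le\frac2{1-2^{-2/3}}<6.$$

Apply Cauchy–Schwarz in $j$ at each frequency, and then Plancherel's identity:

$$\sum_t\Big\|\sum_j(1-\mathcal K_j)G_j(t)\Big\|^2\le6\sum_j\tau_j^2\sum_t\|D_j(t)\|^2\le6PL^2\eta^2.\tag{9}$$

**Descent.** Since $\sum_jG_j(t)=\nabla f(w_t)$, the three error bounds give

$$\frac1P\sum_{t<P}\mathbb E\|\hat g_t-\nabla f(w_t)\|\le\sqrt6L\eta+3\varphi+\frac\epsilon{40}.$$

Smoothness gives the standard inequality for a normalized step, which also holds when $\hat g_t=0$:

$$f(w_{t+1})\le f(w_t)-\eta\|\nabla f(w_t)\|+2\eta\|\hat g_t-\nabla f(w_t)\|+\frac{L\eta^2}2.$$

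Summing over $t$ yields

$$\mathbb E\|\nabla f(\hat w)\|\le\frac\Delta{\eta P}+6L\eta+6\varphi+\frac\epsilon{20}\le\frac\epsilon5.$$

By Markov's inequality, the total failure probability is at most $1/5+1/10<1/3$. ∎

## C Proof of Theorem 3

The hard instance has a scalar *clock*, a chain of *tokens*, and a sequence of *keys* for each group of classes. The clock switches the keys of group $j$ on and off slowly, at a speed that the test mass $\delta_j$ allows. A token is revealed only when enough of its keys are known. Stationarity requires the last token, so the algorithm must learn many keys.

### C.1 Construction

Take $B_j$, $\delta_j$ and $s_j$ from Lemma 2. Discard the groups with $s_j<\delta_j/2$, which contribute at most $1/4$ to $\sum_js_j^2$. From now on, $j$ ranges over the remaining groups. Thus

$$\frac34\le\sum_js_j^2\le1,\qquad\ell_j:=\Big\lceil\frac{s_j}{\delta_j}\Big\rceil\le\frac{2s_j}{\delta_j}\le\frac2{q_{\min}}.\tag{10}$$

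Fix integers $X\ge1/q_{\min}$ and $d\ge1$. The variables are:

- a clock $v\in\mathbb R$;
- token blocks $x_r\in\mathbb R^d$, for $1\le r\le X$;
- key blocks $u_{j,i}\in\mathbb R^d$, for $1\le i\le\lceil X/\ell_j\rceil$.

Each block has a hidden unit vector, $\theta_r$ or $\theta_{j,i}$. Define the alignments

$$z_r=\langle\theta_r,\rho(x_r)\rangle,\qquad z_{j,i}=\Big\langle\theta_{j,i},\rho\Big(\frac{u_{j,i}}{s_j\ell_j}\Big)\Big\rangle.$$

Set $z_r=1$ for $r\le0$ and $z_r=0$ for $r>X$.

Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\Gamma(z)=\psi(9z-1),\qquad\tilde\Gamma(z)=\psi(9z-2),\qquad\omega(a)=\psi(a+2)\psi(1-a),$$

$$h(v)=\int_0^v(2\psi(a)-1)\,da,\qquad\Lambda(v)=\int_v^{v+1}\psi(a)\,da.$$

The function $\omega$ equals $1$ on $[-1,0]$ and vanishes outside $(-2,1)$. Call key $(j,i)$ *active* if $v/\ell_j-i\in(-2,1)$. At most three keys of each group are active at any point.

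For $1\le r\le X$, put

$$\zeta_r=\sum_js_j^2\,\Gamma(z_{j,\lceil r/\ell_j\rceil}),\qquad U_r=\Gamma(z_{r-1})\Gamma(\zeta_r)+\Gamma(z_{r+1}).$$

With a universal constant $\kappa$ chosen in Lemma 4, define

$$\Phi_0=\sum_{r=1}^X\Big[\frac{\|x_r\|^2}2-U_r(1+z_r)\Big]+\sum_{j,i}\frac{\|u_{j,i}\|^2}{2\ell_j}+\kappa\Big[h(v)-2\sum_{r=1}^X\Lambda(v-r)\tilde\Gamma(z_r)\Big],$$

$$H_j=-\frac{s_j\ell_j}{\delta_j}\sum_i\omega\Big(\frac v{\ell_j}-i\Big)\Big\langle\theta_{j,i},\rho\Big(\frac{u_{j,i}}{\ell_j}\Big)\Big\rangle.$$

The unscaled loss of class $k\in B_j$ is $\Phi_k=\Phi_0+H_j$. Discarded classes have $\Phi_k=\Phi_0$. The unscaled test loss is

$$\Phi=\Phi_0+\sum_j\delta_jH_j.$$

### C.2 Stationary points

**Lemma 4.** *For a sufficiently large universal $\kappa$, every point with $\|\nabla\Phi\|\le1/20$ has $z_X>2/9$.*

*Proof.* Regard the alignments in $\Phi_0$ as separate arguments. Then $\Phi_0$ is nonincreasing in each of them.

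*Tokens.* We have $\nabla_{x_r}\Phi=x_r-b_rD\rho(x_r)\theta_r$ for some $b_r\ge U_r$. Lemma 3 with $s=1$ shows that

$$U_r\ge1\quad\Longrightarrow\quad z_r\ge1/3.\tag{11}$$

*Keys.* Write $y_{j,i}=u_{j,i}/(s_j\ell_j)$. Each key occurs in at most $\ell_j$ of the sums $\zeta_r$, with weight $s_j^2$. Therefore

$$\nabla_{u_{j,i}}\Phi=s_j\Big[y_{j,i}-\omega\Big(\frac v{\ell_j}-i\Big)D\rho(s_jy_{j,i})\theta_{j,i}-b_{j,i}D\rho(y_{j,i})\theta_{j,i}\Big],\tag{12}$$

where $0\le b_{j,i}\le2\|\Gamma'\|_\infty^2$. In particular, $s_j\|y_{j,i}\|\le Cs_j+\|\nabla_{u_{j,i}}\Phi\|$. By Cauchy–Schwarz and (10),

$$\Big|\partial_v\sum_j\delta_jH_j\Big|\le C\sum_{(j,i)\text{ active}}s_j^2\|y_{j,i}\|\le C',$$

with a universal $C'$ independent of $\kappa$. Set $\kappa=C'+1$.

*Clock.* Let $r=\lfloor v\rfloor$. The integer translates of $\Lambda'$ sum to one, and $\sum_{r'\le0}\Lambda'(v-r')=1-\psi(v)$. Hence

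$$\partial_v\Phi_0=\kappa\Big[1-2(1-\psi(v-r))\tilde\Gamma(z_r)-2\psi(v-r)\tilde\Gamma(z_{r+1})\Big].$$

If $\tilde\Gamma(z_r)$ and $\tilde\Gamma(z_{r+1})$ were both zero or both one, we would have $|\partial_v\Phi|\ge1$. Both cases are therefore excluded. It follows that $0\le r\le X$ and $\max\{z_r,z_{r+1}\}>2/9$.

Suppose $r<X$. For $i=\lceil(r+1)/\ell_j\rceil$, we have $\omega(v/\ell_j-i)=1$. By (12) and Lemma 3, each such key with $z_{j,i}<1/3$ has gradient norm greater than $s_j/10$. These keys have total weight $\sum s_j^2\le100\|\nabla\Phi\|^2\le1/4$. Thus $\zeta_{r+1}\ge1/2$ and $\Gamma(\zeta_{r+1})=1$.

Now (11) gives two implications. If $z_r>2/9$, then $z_{r+1}\ge1/3$. If $z_{r+1}>2/9$, then $z_r\ge1/3$, which for $r=0$ holds by convention. So both alignments are at least $1/3$, and both values of $\tilde\Gamma$ equal one. This was excluded.

Hence $r=X$. Since $z_{X+1}=0$, we conclude that $z_X>2/9$. ∎

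### C.3 Regularity and scaling

**Lemma 5.** *For a universal $C_1$, all $\Phi_k$ are $C_1$-smooth, $\|\nabla H_j\|\le C_1s_j/\delta_j$, and $\Phi(0)-\inf\Phi\le C_1X$.*

*Proof.* Only active keys contribute to the derivatives of $H_j$, and each differentiation supplies a factor $1/\ell_j$. Thus $\|\nabla H_j\|\le Cs_j/\delta_j$ and $\|\nabla^2H_j\|\le Cs_j/(\delta_j\ell_j)\le C$.

For $\Phi_0$, differentiate along a line of unit speed, writing dots for derivatives. Put

$$e_r^2=\sum_j\|\dot u_{j,\lceil r/\ell_j\rceil}\|^2/\ell_j^2.$$

Then $\sum_re_r^2\le1$, because each key occurs at most $\ell_j$ times. The chain rule and Cauchy–Schwarz give $|\dot\zeta_r|\le Ce_r$ and $|\ddot\zeta_r|\le Ce_r^2$.

Each $U_r(1+z_r)$ is a fixed smooth function of $(z_{r-1},z_r,z_{r+1},\zeta_r)\in[-1,1]^4$. Its second derivative is therefore bounded in absolute value by

$$C\big(\|\dot x_{r-1}\|^2+\|\dot x_r\|^2+\|\dot x_{r+1}\|^2+e_r^2\big),$$

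where absent blocks count as zero. These bounds sum to a constant.

In the clock term, $0\le\Lambda\le1$, and at most two translates of $\Lambda$ have nonzero derivatives. Its second derivative is thus bounded by $C(\dot v^2+\sum_r\|\dot x_r\|^2)$. The quadratic terms are $1$-smooth. This proves smoothness.

Finally, $\Phi(0)=0$. The token and clock terms sum to at least $-4X-\kappa(1+2X)$. For an active key, its quadratic term plus its term in $\delta_jH_j$ is at least

$$\frac{\|u_{j,i}\|^2}{2\ell_j}-s_j\|u_{j,i}\|\ge-\frac{s_j^2\ell_j}2.$$

Inactive keys contribute nonnegative terms. By (10), all keys together contribute at least $-3/q_{\min}\ge-3X$. ∎

Set $\alpha=20\epsilon$ and $X=\lfloor L\Delta/(C_1\alpha)^2\rfloor$. If $c_0$ is small enough, then $X\ge1/q_{\min}$ and $X\asymp L\Delta/\epsilon^2$. Define

$$f_{n,k}(w)=f_k(w)=\frac{C_1\alpha^2}L\,\Phi_k\Big(\frac{Lw}{C_1\alpha}\Big).$$

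Then $\nabla f_k=\alpha\nabla\Phi_k$ at the rescaled point. Assumption 1 holds, and Assumption 4 holds with $\varphi=0$. Moreover,

$$\sum_kq_k\|\nabla f_k-\nabla f\|^2\le\alpha^2\sum_j\delta_j\|\nabla H_j\|^2\le\frac{C_1^2\alpha^2}{q_{\min}}\le\gamma^2.$$

This is Assumption 3 with $\beta=1$.

It remains to define the noise. For a label in $B_j$, the oracle returns the gradient of the same loss after replacing each active $\theta_{j,i}$ **in $H_j$ only** by a fresh observation

$$\theta_{j,i}+\xi,\qquad\xi\sim\mathcal N(0,\sigma_j^2\,\mathrm{Id}/d),\qquad\sigma_j=\frac{c_1\sigma\delta_j}{\alpha s_j}.$$

The answer is unbiased because $H_j$ is linear in the hidden vectors. Its error has norm at most $C\alpha(s_j/\delta_j)\sum\|\xi\|$, where the sum has at most three terms. Assumption 2 therefore holds for a small universal $c_1$. Discarded classes return exact gradients.

### C.4 Counting examples

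Draw all hidden vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. Every draw gives an admissible instance. Fix an $\epsilon$-accurate algorithm with $T$ rounds. Count its output as a last query, so that there are $n_0=TMI+1$ queries. A token or key is *found* at a query if its alignment there exceeds $1/9$. Put $m_j=\sigma_j^2/324$.

**Lemma 6.** *If $d$ is large enough, the following both hold with probability at least $5/6$.*

1. *Token $r$ is found only after an earlier query with $U_r>0$.*
2. *Key $(j,i)$ is found only after more than $m_j$ observations of it.*

*Proof.* If $\|y\|\le1$ and $y$ is independent of a hidden vector $\theta$, Hoeffding's inequality gives

$$\Pr(\langle\theta,y\rangle>1/9)\le e^{-d/162}.\tag{13}$$

We also use the fact that a nonnegative smooth function has zero gradient wherever it vanishes.

For part 1, fix $r$. Modify the oracle by deleting $U_r(1+z_r)$ and replacing $\Gamma(z_r)$ and $\tilde\Gamma(z_r)$ by zero. The modified oracle does not depend on $\theta_r$. It agrees with the true oracle at every query with $U_r=0$ and $z_r\le1/9$. So the first query violating part 1 also occurs in the modified run. By (13), a violation has probability at most $n_0e^{-d/162}$.

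For part 2, fix $(j,i)$ and replace $\Gamma(z_{j,i})$ by zero. The run is unchanged up to and including the choice of the first query that finds this key. The modified oracle depends on $\theta_{j,i}$ only through its noisy observations.

Draw these observations in advance, and let the oracle consume them in order. Stop the run when an answer would need observation number $\lfloor m_j\rfloor+1$. The queries of the stopped run are functions of the first $\lfloor m_j\rfloor$ observations and of independent randomness.

Let $\Pr_0$ be the law under which these observations are pure noise, while $\theta_{j,i}$ keeps its distribution. Under $\Pr_0$, the queries are independent of $\theta_{j,i}$. So the stopped run finds the key with probability at most $n_0e^{-d/162}$. The likelihood ratio of the true law to $\Pr_0$ has second moment

$$\exp\big(\lfloor m_j\rfloor d/\sigma_j^2\big)\le e^{d/324}$$

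under $\Pr_0$. By Cauchy–Schwarz, the true probability of a violation is at most $\sqrt{n_0}\,e^{-d/648}$.

There are at most $(K+1)X$ hidden vectors. A union bound completes the proof. ∎

With probability at least $2/3-1/6=1/2$, the algorithm succeeds and both conclusions of Lemma 6 hold. Consider this event. By Lemma 4, token $X$ is found.

Fix $r\in\{1,\dots,X\}$. Consider the first query that finds a token of index at least $r$, and let $r'$ be such an index. Some earlier query has $U_{r'}>0$. At that earlier query, $\Gamma(z_{r''})=0$ for all $r''\ge r$. The definition of $U_{r'}$ then forces $r'=r$ and $\zeta_r>1/9$. Consequently,

$$\sum_js_j^2\,\mathbf 1\{\text{key }(j,\lceil r/\ell_j\rceil)\text{ is ever found}\}>\frac19.$$

Let $F_j$ be the number of keys of group $j$ that are ever found. Summing over $r$ gives

$$\sum_js_j^2\ell_jF_j\ge X/9.$$

Let $N_j$ be the number of examples drawn with label in $B_j$. Each supplies at most three observations, so Lemma 6 gives $m_jF_j\le3N_j$. Substituting (10) and the definition of $m_j$, we obtain, with probability at least $1/2$,

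$$\sum_j\frac{s_j^5}{\delta_j^3}\,N_j\ge c\,\frac{X\sigma^2}{\epsilon^2}.\tag{14}$$

On every instance, the expected selection rates lie in $\mathcal S$. By convexity, so does their average over the hidden vectors. Each label is drawn afresh from the distribution of the queried client. Hence $\mathbb EN_j=TMI\,\bar p(B_j)$ for a single $\bar p\in\mathcal P$ and all $j$.

Taking expectations in (14) and applying Lemma 2 gives

$$\frac{C\,TMI}{\Pi_*}\ge c\,\frac{X\sigma^2}{\epsilon^2}.$$

Since $X\asymp L\Delta/\epsilon^2$, this proves Theorem 3. ∎
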